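# Detecting Stubborn Agents from Anonymous Opinions: Topics and Precision Needed in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Equilibrium-based methods for detecting stubborn agents assume that opinions on different topics can be traced to the same person. We ask what can be done when each topic yields only an unordered list of opinions, one per agent. We consider DeGroot equilibria of $n$ agents, where each regular agent listens to at most $d\ge2$ others and is not dominated by a single stubborn agent. Stubborn opinions are i.i.d. on $[0,1]$ with bounded density.**

**Without noise, $d$ anonymous topics almost surely determine the stubborn opinions and, up to relabeling, the influence matrix, however many agents are stubborn. Fewer topics do not suffice in general, even with identities. For fixed $d$ and $m\ge d$ topics, we show that the largest entrywise noise allowing vanishing error rates on all such networks is $n^{-\alpha+o(1)}$, where**

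$$\alpha=d+1+\frac{d^2-2}{m-d+1}.$$

**With identities, the exponent is $d/(m-d+1)$. Thus anonymity leaves the minimal number of topics unchanged, but it greatly increases the precision needed.**

***Index Terms*—Social networks; Opinion dynamics; Detection; Unlabeled data.**

## I. Introduction

Agents who never revise their opinions determine the outcome of a discussion, and finding them is a basic inference task in social networks. Raineri, Ravazzi, Como and Fagnani [1] showed that these agents and their influence can be recovered from equilibrium opinions without knowing the network. One of their motivations is platforms with anonymous users. Their data, however, form a matrix with one column per agent, so the opinions of each person must be linked across topics. On an anonymous platform this link is missing.

Existing results do not cover this situation. The method of [1] needs linked opinions on at least as many topics as there are stubborn agents. So does the sparse network reconstruction of [2], where the stubborn agents are also known. Separable nonnegative factorization [3] finds the extreme columns of a matrix, and hence needs the columns to be assembled.

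Among works on unlabeled data, the closest is unlabeled principal component analysis [4]. It shows that a generic low-rank matrix is determined, up to a common permutation, by separately shuffled samples, provided that there are more samples than the rank. Sharp noise thresholds are known for shuffled regression [5]–[7], where the covariates are observed and all responses share one coefficient vector. In our problem the number of samples can stay bounded while the dimension of the space of equilibria grows with $n$. Moreover, the network need not be generic, and each regular agent has its own unknown weights.

We make two contributions for networks of out-degree at most $d$, under the assumptions of Section II. First, we recover the stubborn opinions and the influence matrix from $d$ anonymous topics, with an error that is linear in the noise when the noise is small. Second, we determine the exact worst-case noise exponent for detection, for every fixed $d\ge2$ and $m\ge d$. The main tool is a sieve on weight vectors that remains accurate when the opinions satisfy many redundant linear relations.

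## II. Stubborn agent detection from anonymous opinions

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. The probability simplex in $\mathbb R^d$ is $\Delta$, total variation distance is $\mathrm{TV}$, and logarithms are natural.

### A. Opinion dynamics model

We use the model of [1]. The set $\mathcal V$ of $n$ agents consists of stubborn agents $\mathcal S$, whose opinions are constant, and regular agents $\mathcal R$, who update by

$$x_v(t+1)=\sum_{u}P_{vu}x_u(t).$$

Each row of $P$ is a probability vector, and every regular agent has a directed path to $\mathcal S$. We take $P_{vv}=0$ for $v\in\mathcal R$, since removing a self-loop and renormalizing leaves the equilibria unchanged.

If the stubborn opinions form the vector $z$, then agent $v$ converges to $\langle z,\gamma_v\rangle$ [1, Proposition 1]. Here the probability vectors $\gamma_v\in\mathbb R^{\mathcal S}$ are the unique solution of

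$$\gamma_s=e_s\quad(s\in\mathcal S),\qquad \gamma_v=\sum_uP_{vu}\gamma_u\quad(v\in\mathcal R).\tag{1}$$

The *influence matrix* $\Gamma$ has columns $\gamma_v$, $v\in\mathcal R$. We set $\tau=\|(I-P_{\mathcal{RR}})^{-1}\|_\infty$, the largest expected time for the random walk $P$ to reach $\mathcal S$.

*Assumption 1:* For some $d\ge2$ and $\delta\in(0,1/2)$, every regular agent has at most $d$ out-neighbors, and $\|\Gamma\|_{\max}\le1-\delta$.

The bound on $\Gamma$ is implied by Assumption 2 of [1]. There is no restriction on $|\mathcal S|$.

### B. Anonymous observations

On topic $\ell=1,\dots,m$, agent $v$ produces the *post*

$$y_{\ell v}=\langle z_\ell,\gamma_v\rangle+\xi_{\ell v}.$$

*Assumption 2:* The pairs $(z_\ell,\xi_\ell)$ are independent across topics. The entries of $z_\ell$ are i.i.d. on $[0,1]$ with density at most $B$, and $\|\xi_\ell\|_\infty\le\varepsilon$.

Necessarily $B\ge1$. Within a topic the noise may depend arbitrarily on the opinions, so rounding is allowed. The observer knows $d,\delta,B,\varepsilon$ and receives the $n$ posts of each topic in an independent, uniformly random order.

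*Problem 1:* Decide which posts of topic $m$ come from stubborn agents, and estimate $\Gamma$ with its rows and columns indexed by the posts of that topic.

Any topic can play the role of the last one. Identifying its posts with their authors, we write $\widehat{\mathcal S}$ for the set declared stubborn. We use the expectations of the rates considered in [1]:

$$\mathrm{TPR}=\frac{\mathbb E|\widehat{\mathcal S}\cap\mathcal S|}{|\mathcal S|},\qquad \mathrm{FPR}=\frac{\mathbb E|\widehat{\mathcal S}\cap\mathcal R|}{\max\{1,|\mathcal R|\}}.$$

A detector is *reliable* if $\mathrm{TPR}\to1$ and $\mathrm{FPR}\to0$ as $n\to\infty$, uniformly over all networks and laws satisfying Assumptions 1 and 2.

## III. Theoretical analysis

A *relation* is a triple $(c;v,u)$ with $c\in\Delta$, $v\in\mathcal V$ and $u\in(\mathcal V\setminus\{v\})^d$. We call $v$ its *head* and define

$$r_\ell(c;v,u)=y_{\ell v}-\sum_{i=1}^dc_iy_{\ell u_i},\qquad w(c;v,u)=\gamma_v-\sum_{i=1}^dc_i\gamma_{u_i}.$$

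Both algorithms below enumerate the pairs $(v,u)$ separately within each topic. They therefore run on anonymous data, although we describe them using agent names.

### A. Recovery from $d$ topics

The first algorithm fits weights to every possible matching of small tuples, in the spirit of the minimal-sample fitting of [8]. It then tests these weights on a fresh topic. For $\eta\in(0,1)$, put

$$\theta=\frac{13d^2Bn^{3/2}\varepsilon}{\eta},\qquad \rho=\frac{42d^2\,8^dB^2n^{d^2+d+3/2}\varepsilon}{\eta^2}.$$

**Algorithm 1.**

1. For every choice of pairs $(v_\ell,u^\ell)$, $\ell=1,\dots,d-1$, form the polytope
$$\{c\in\Delta:\ |r_\ell(c;v_\ell,u^\ell)|\le2\varepsilon\ \text{ for }\ell=1,\dots,d-1\}.$$
Let $\mathcal D$ be the set of all vertices of these polytopes.
2. Accept $(c;v,u)$ if $c\in\mathcal D$ and $|r_m(c;v,u)|\le\theta$. Let $\widehat{\mathcal S}$ consist of the posts that head no accepted relation.
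3. Find vectors $\widehat\gamma_v$ such that $\widehat\gamma_s=e_s$ on $\widehat{\mathcal S}$ and $\|\widehat\gamma_v-\sum_ic_i\widehat\gamma_{u_i}\|_\infty\le\rho$ for every accepted relation. Those with $v\notin\widehat{\mathcal S}$ form $\widehat\Gamma$.

*Theorem 1:* Under Assumptions 1 and 2, suppose that $m\ge d$ and $\rho<\delta$. With probability at least $1-2\eta$, Algorithm 1 returns

$$\widehat{\mathcal S}=\mathcal S,\qquad\|\widehat\Gamma-\Gamma\|_{\max}\le\tau\rho.$$

If $\varepsilon=0$, it recovers $\mathcal S$ and $\Gamma$ almost surely.

*Proof:* See Appendix B. ∎

For fixed $d$, the algorithm enumerates polynomially many tuples and solves one linear program of polynomial size. The degree bound and the randomness of the opinions replace the rank condition of [1], which forces $m\ge|\mathcal S|$.

### B. The noise threshold

A natural way to use more topics is to keep only the weight vectors that fit some tuple in every topic. This can fail completely: if $d+1$ regular agents always agree, then every weight vector survives. Our sieve ignores posts that fit too many vectors. The analysis shows that an agent who is likely to be ignored can be recognized as regular by a separate test.

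For $\varepsilon\in(0,1]$ and a finite set $\mathcal C\subset\Delta$, define the *load* and the *score*

$$J_\ell(v,\mathcal C)=\#\{(c,u):c\in\mathcal C,\ |r_\ell(c;v,u)|\le3\varepsilon\},$$

$$\Phi(v,\mathcal C)=\sum_{c\in\mathcal C}\sum_u\frac{\varepsilon}{\varepsilon+|r_m(c;v,u)|}.$$

For $\eta\in(0,1)$, set

$$N=\Big(\frac{2d}\varepsilon\Big)^{d-1},\qquad p=\frac{9B}{\delta}\,n^d\varepsilon\log\Big(1+\frac1\varepsilon\Big),$$

$$\Lambda=3+\sqrt{\log(3/\eta)},\qquad H=\frac{16B\Lambda p}{\eta^2}.$$

**Algorithm 2.**

1. Let $\mathcal C_0$ consist of the points of $\Delta$ whose entries are multiples of $1/\lceil d/\varepsilon\rceil$.
2. For $\ell=1,\dots,m-1$, call a post $v$ of topic $\ell$ *light* if $J_\ell(v,\mathcal C_{\ell-1})\le H|\mathcal C_{\ell-1}|$. Let $\mathcal C_\ell$ consist of those $c\in\mathcal C_{\ell-1}$ for which $|r_\ell(c;v,u)|\le3\varepsilon$ for some light $v$ and some $u$.
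3. Declare a post $v$ of topic $m$ regular if $\Phi(v,\mathcal C_j)>p|\mathcal C_j|/\eta$ for some $j\in\{0,\dots,m-1\}$. Otherwise declare it stubborn.

*Theorem 2:* Under Assumptions 1 and 2, suppose that $\varepsilon\in(0,1]$ and

$$4pN(nH)^{m-1}<\eta.\tag{2}$$

Then Algorithm 2 misclassifies each agent with probability at most $m\eta$.

*Proof:* See Appendix C. ∎

The guarantee involves neither $\tau$ nor a lower bound on the nonzero weights. The algorithm uses $O(dmNn^{d+1})$ arithmetic operations.

We next show that the exponent implicit in (2) cannot be improved. For $m\ge d$, let

$$\alpha(d,m)=\frac{(d+1)m-1}{m-d+1}=d+1+\frac{d^2-2}{m-d+1}.$$

Say that opinions are *rounded at exponent* $a>0$ if $[0,1]$ is cut into $\lceil n^a\rceil$ equal cells and each post reports only its cell. The resulting error is at most $n^{-a}$.

*Theorem 3:* Fix $d\ge2$ and $\delta\in(0,1/2)$, and let the stubborn opinions be uniform on $[0,1]$. Suppose that one of the following holds:

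- (i) $m<d$ and there is no noise;
- (ii) $m\ge d$ is fixed and opinions are rounded at exponent $a<\alpha(d,m)$;
- (iii) opinions are rounded at exponent $a<d+1$, and $m=o(n^{\min\{1,\,d+1-a\}})$.

Then, for every sequence of possibly randomized detectors, there are networks satisfying Assumption 1, with $\lfloor n/(2d+2)\rfloor$ regular agents, on which

$$\mathrm{TPR}-\mathrm{FPR}\le\delta+o(1).$$

*Proof:* See Appendix D. ∎

Random guessing has $\mathrm{TPR}=\mathrm{FPR}$, so for small $\delta$ no detector does much better than guessing.

*Corollary 1 (Sharp threshold):* Fix $d,\delta,B$ and $m\ge d$, and let $\varepsilon=n^{-a}$ with $a>0$. Reliable detection is possible, with polynomially many operations, if $a>\alpha(d,m)$. It is impossible if $a<\alpha(d,m)$. Moreover, all posts are classified correctly with probability tending to one if

$$a>\frac{(d+3)m-2}{m-d+1}.$$

*Proof:* The ratio of the left side of (2) to its right side is

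$$O\big(n^{(d+1)m-1-a(m-d+1)}(\log n)^m\Lambda^{m-1}\eta^{-(2m-1)}\big).$$

Take $\eta=1/\log n$ for the first claim. For the last, take $\eta=1/(n\log n)$ and use a union bound. Impossibility is Theorem 3(ii). ∎

*Remark 1:* Reliable detection remains impossible for $a<\alpha(d,m)$ if we require $|\mathcal S|\le\beta n$, for any fixed $\beta\in(0,1)$. Place the network of Theorem 3 on $\lfloor\beta n\rfloor-2$ agents, rounding at an exponent in $(a,\alpha)$. Add two stubborn agents, and let all remaining agents average these two. The added posts are independent of the original ones. The original network contains a positive fraction of each class, so a reliable detector would contradict Theorem 3.

## IV. Comparison with linked observations

To isolate the effect of anonymity, we solve the same problem when the author of every post is known.

*Proposition 1:* Fix $d,\delta,B,m$, and suppose that posts are linked across topics.

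- (i) If $m\ge d$ and $\varepsilon=n^{-a}$ with $a>d/(m-d+1)$, reliable detection is possible.
- (ii) Suppose that $m<d$ and there is no noise, or that $m\ge d$ and opinions are rounded at exponent $a<d/(m-d+1)$. Then the conclusion of Theorem 3 holds with $1-(1-\delta)^m$ in place of the bound $\delta$.

*Proof:* See Appendix E. ∎

For $d=3$, the formulas give the following critical exponents.

| Topics $m$ | $1,2$ | $3$ | $4$ | $9$ | limit as $m\to\infty$ |
|---|---|---|---|---|---|
| Linked | impossible | $3$ | $3/2$ | $3/7$ | $0$ |
| Anonymous | impossible | $11$ | $15/2$ | $5$ | $4$ |

With linked posts, a bounded number of topics suffices at every noise level $n^{-a}$, $a>0$. With anonymous posts, this is true for $a>d+1$. For $a<d+1$, Theorem 3(iii) shows that the number of topics must grow at least as a power of $n$.

## V. Concluding remarks

Under Assumptions 1 and 2, removing names from exact opinions hides neither the stubborn posts nor the influence matrix once $d$ topics are available. Removing names and rounding can prevent reliable detection, and Corollary 1 gives the critical number of binary digits as $(\alpha+o(1))\log_2n$. This precision is far beyond that of real opinion data. The algorithms therefore serve to locate the limit of the model, and they are not proposed as practical tools.

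The threshold is a worst case over networks, and it assumes that every agent posts on every topic. We have not determined the sharp exponents for classifying every post correctly, for estimating $\Gamma$, or for networks with $o(n)$ stubborn agents.

## Appendix

### A. Preliminary facts

For every relation, the entries of $w$ sum to zero, and

$$|\langle z_\ell,w\rangle|\le1,\qquad|r_\ell-\langle z_\ell,w\rangle|\le2\varepsilon.\tag{3}$$

If the head $v$ is stubborn, the $v$-th entry of $w$ is at least $\delta$ by Assumption 1. Hence

$$\|w(c;v,u)\|\ge\delta\qquad(v\in\mathcal S).\tag{4}$$

For regular $v$, let $(c^v;v,u^v)$ be the relation given by row $v$ of $P$, padded with zero weights if necessary. By (1), it has $w=0$.

We use the following consequence of theorems of Rogozin and Ball [9, Theorem 1.2]. If $z$ has independent entries with densities at most $B$ and $w\ne0$, then $\langle z,w\rangle$ has density at most $\sqrt2B/\|w\|$. In particular,

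$$\Pr(|\langle z_\ell,w\rangle|\le t)\le3Bt/\|w\|.\tag{5}$$

If the entries of $w$ sum to zero, then $\langle z_\ell,w\rangle$ has mean zero, and Hoeffding's inequality [10] gives

$$\Pr(|\langle z_\ell,w\rangle|>t\|w\|)\le2e^{-2t^2}.\tag{6}$$

### B. Proof of Theorem 1

For $v\in\mathcal R$, let $\mathcal K_v$ be the polytope of Step 1 obtained by choosing $(v,u^v)$ in all $d-1$ topics. By (3), it contains $c^v$.

*Lemma 1:* With probability at least $1-\eta$, we have $|r_m(c;v,u^v)|\le\theta$ for all $v\in\mathcal R$ and all $c\in\mathcal K_v$.

*Proof:* Fix $v$ and write $u=u^v$. The vector $w(c;v,u)=\sum_i(c^v_i-c_i)\gamma_{u_i}$ lies in

$$U=\operatorname{span}\{\gamma_{u_i}-\gamma_{u_1}:2\le i\le d\},$$

which has dimension $q\le d-1$. Let $g_1,\dots,g_q$ be the orthogonal projections of $z_1,\dots,z_q$ onto $U$, and put $t=\eta/(3Bdn)$.

Condition on the $g_j$ with $j\ne\ell$, and apply (5) to a unit vector in $U$ orthogonal to them. The distance of $g_\ell$ from their span exceeds $t$, except with probability $3Bt$. By a union bound, this holds for all $v$ and $\ell$ with probability at least $1-\eta$.

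On that event the $g_\ell$ form a basis of $U$ whose dual vectors have norm at most $1/t$. For $c\in\mathcal K_v$, (3) gives $|\langle g_\ell,w\rangle|\le4\varepsilon$, so $\|w\|\le4d\varepsilon/t$. This also holds when $q=0$. Since $\|z_m\|\le\sqrt n$,

$$|r_m|\le4d\sqrt n\,\varepsilon/t+2\varepsilon\le\theta.\qquad∎$$

Each polytope is defined by $3d-2$ inequalities in the affine hull of $\Delta$, so it has at most $8^d$ vertices. Thus $|\mathcal D|\le8^dn^{d^2-1}$, and at most $8^dn^{d^2+d}$ relations are tested.

The set $\mathcal D$ is independent of $z_m$. For $\varepsilon>0$, by (3) and (5), the probability that some relation with $\|w\|>\rho$ is accepted is at most

$$8^dn^{d^2+d}\,\frac{3B(\theta+2\varepsilon)}{\rho}\le\eta.$$

For $\varepsilon=0$ this probability is zero.

Suppose that no such relation is accepted and that the event of Lemma 1 holds. By (4) and $\rho<\delta$, no accepted relation has a stubborn head. For regular $v$, the relation $(c;v,u^v)$ is accepted for every vertex $c$ of the nonempty polytope $\mathcal K_v$. Hence $\widehat{\mathcal S}=\mathcal S$.

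The true vectors $\gamma_v$ are feasible in Step 3. Since $c^v$ is a convex combination of the vertices of $\mathcal K_v$, every feasible solution satisfies

$$\Big\|\widehat\gamma_v-\sum_uP_{vu}\widehat\gamma_u\Big\|_\infty\le\rho\qquad(v\in\mathcal R).$$

Subtracting (1) gives $\|(I-P_{\mathcal{RR}})(\widehat\Gamma-\Gamma)^\top\|_{\max}\le\rho$, and the error bound follows. When $\varepsilon=0$ the algorithm does not depend on $\eta$, so we may let $\eta\to0$. ∎

### C. Proof of Theorem 2

The load and the score are connected through a quantity that does not depend on the topic:

$$F(v,\mathcal C)=\sum_{c\in\mathcal C}\sum_u\frac{\varepsilon}{\varepsilon+\|w(c;v,u)\|}.$$

*Lemma 2:* For every agent $v$ and every fixed finite $\mathcal C\subset\Delta$:

- (i) $\mathbb EJ_\ell(v,\mathcal C)\le16B\,F(v,\mathcal C)$;
- (ii) $\Pr\big(\Phi(v,\mathcal C)<F(v,\mathcal C)/\Lambda\big)\le\eta$;
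- (iii) if $v\in\mathcal S$, then $\mathbb E\Phi(v,\mathcal C)\le p|\mathcal C|$.

*Proof:* We may assume that $\mathcal C$ is nonempty.

(i) By (3) and (5), a given relation contributes to the load with probability at most

$$\min\Big\{1,\frac{15B\varepsilon}{\|w\|}\Big\}\le\frac{16B\varepsilon}{\varepsilon+\|w\|}.$$

(ii) For each pair $(c,u)$, put $T=|\langle z_m,w\rangle|/\|w\|$, with $T=0$ if $w=0$. By (3),

$$\varepsilon+|r_m|\le(3+T)(\varepsilon+\|w\|).$$

Let $\overline T$ be the average of these variables with the deterministic weights $\varepsilon/((\varepsilon+\|w\|)F)$. Jensen's inequality gives $\Phi\ge F/(3+\overline T)$. By (6),

$$\mathbb Ee^{T^2}\le1+\int_0^\infty2e^{-s}\,ds=3.$$

Convexity then gives $\mathbb Ee^{\overline T^2}\le3$. Markov's inequality yields $\Pr(3+\overline T>\Lambda)\le\eta$.

(iii) By (3), each summand of $\Phi$ is at most $3\varepsilon/(\varepsilon+|\langle z_m,w\rangle|)$. By (4) and the density bound, its expectation is at most

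$$\frac{\sqrt2B}{\delta}\int_{-1}^1\frac{3\varepsilon\,dx}{\varepsilon+|x|}\le\frac{9B}\delta\,\varepsilon\log\Big(1+\frac1\varepsilon\Big).$$

There are at most $n^d|\mathcal C|$ summands. ∎

We now prove the theorem. The set $\mathcal C_j$ depends only on topics $1,\dots,j$, so Lemma 2 applies conditionally to every later topic.

For a stubborn agent, Lemma 2(iii) and Markov's inequality bound the error of each of the $m$ tests by $\eta$. An empty list passes no test. This proves the claim for stubborn agents.

For regular agents we need two observations. First, every element of $\mathcal C_\ell$ contributes to the load of a light post, so $|\mathcal C_\ell|\le nH|\mathcal C_{\ell-1}|$. Since $|\mathcal C_0|\le N$,

$$|\mathcal C_{m-1}|\le N(nH)^{m-1}.\tag{7}$$

Second, fix $v\in\mathcal R$. Round the last $d-1$ entries of $c^v$ down to the grid and add the remainder to the first entry. The resulting $\tilde c\in\mathcal C_0$ changes any weighted average of numbers in $[0,1]$ by at most $\varepsilon$. Hence

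$$|r_\ell(\tilde c;v,u^v)|\le3\varepsilon\qquad\text{for every }\ell.\tag{8}$$

Call $j\in\{0,\dots,m-1\}$ *rich* if $F(v,\mathcal C_j)>\Lambda p|\mathcal C_j|/\eta$. Consider the following $m$ events.

- $E_0$: some index is rich, but $v$ is declared stubborn. Condition on topics $1,\dots,m-1$ and apply Lemma 2(ii) to the first rich index. This gives $\Pr(E_0)\le\eta$.
- $E_\ell$, for $1\le\ell\le m-1$: the index $\ell-1$ is not rich, and $v$ is not light in topic $\ell$. Condition on the earlier topics. Lemma 2(i) and Markov's inequality give $\Pr(E_\ell)\le16B\Lambda p/(\eta H)=\eta$.

Suppose that none of these events occurs. If some index is rich, then $v$ is declared regular. Otherwise $v$ is light in all of the first $m-1$ topics, and (8) implies $\tilde c\in\mathcal C_{m-1}$. By (8), (7) and (2),

$$\Phi(v,\mathcal C_{m-1})\ge\tfrac14>p|\mathcal C_{m-1}|/\eta.$$

So $v$ is again declared regular. ∎

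### D. Proof of Theorem 3

We use the second-moment method for likelihood ratios, which is standard for planted problems; see, for example, [7]. The hidden structure resembles planted $k$-SUM [11], with unknown coefficients and a separate shuffle in each coordinate.

*1) Construction.* Fix $\delta'\in(\delta,1/2)$. Let $\mu$ be the law on $\Delta$ under which $c_2,\dots,c_d$ are independent and uniform on $[\delta/(d-1),\delta'/(d-1)]$. On its support,

$$\delta/d\le c_i\le1-\delta\quad(1\le i\le d),\qquad c_1\ge1-\delta'.$$

A *star* consists of a regular center, with role $0$, who listens with weights $c$ to $d$ stubborn leaves, with roles $1,\dots,d$. Take $\lfloor n/(2d+2)\rfloor$ disjoint stars with independent weights drawn from $\mu$. Make all other agents isolated and stubborn. Every such network satisfies Assumption 1.

In the rounded cases, put $M=\lceil n^a\rceil$ and replace each reported cell by an independent uniform point in that cell. This loses no information. In all cases the stubborn posts are now independent and uniform on $[0,1]$. Given $c$, the post of a center has density at most $1/c_1\le1/(1-\delta')$.

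*2) Reduction to one star.* Pool the first star with the isolated agents, obtaining $n'\ge n/2$ agents. Fix a role $i$. Let $\mathbb P_i$ be the law of the $m\times n'$ array $Y$ of pooled posts, with the last post of role $i$ at position $(m,1)$ and all other posts shuffled within rows. Define $\mathbb P_*$ in the same way with an isolated agent at $(m,1)$. Let $\mathbb Q$ be the uniform law on arrays.

We will show that $\mathbb P_i$ has a density $L$ satisfying

$$\mathbb E_{\mathbb Q}|L-h(Y_{m1})|\to0,\tag{9}$$

where $h$ is the density of $Y_{m1}$ under $\mathbb P_i$.

We first deduce the theorem from (9). For leaves, $h=1$. For the center, $h\le1/(1-\delta')$, so $\int(h-1)_+\le\delta'$. Therefore

$$\mathrm{TV}(\mathbb P_0,\mathbb Q)\le\delta'+o(1),\qquad \mathrm{TV}(\mathbb P_i,\mathbb Q)=o(1)\quad(i\ge1).$$

Reshuffling the last row preserves $\mathbb Q$ and turns $\mathbb P_1$ into a mixture that gives weight $1-(d+1)/n'$ to $\mathbb P_*$. Hence also $\mathrm{TV}(\mathbb P_*,\mathbb Q)=o(1)$.

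Given an array $Y$, add independently generated posts of the other stars, reshuffle all rows, and run the detector. Let $A(Y)$ be the probability that the post originally at $(m,1)$ is declared stubborn. By symmetry among the stars and among the isolated agents, the rates averaged over the weights satisfy

$$\mathrm{TPR}\le\mathbb E_{\mathbb Q}A+o(1),\qquad\mathrm{FPR}\ge\mathbb E_{\mathbb Q}A-\delta'-o(1).$$

Some choice of weights therefore has $\mathrm{TPR}-\mathrm{FPR}\le\delta'+o(1)$. Letting $\delta'\downarrow\delta$ sufficiently slowly gives the theorem.

It remains to prove (9). Suppose that the $m\times(d+1)$ array of posts of one star, averaged over $\mu$, has a density $\psi$. We verify this in each case below. Then

$$L(Y)=\mathbb E_\pi\,\psi(Y_\pi).$$

Here $\pi=(\pi_1,\dots,\pi_m)$ consists of independent uniform injections $\{0,\dots,d\}\to\{1,\dots,n'\}$ subject to $\pi_m(i)=1$, and $Y_\pi$ is the selected subarray. Since $\mathbb E_{\mathbb Q}[L\mid Y_{m1}]=h(Y_{m1})$,

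$$\mathbb E_{\mathbb Q}\big(L-h(Y_{m1})\big)^2=\mathbb E_{\mathbb Q}L^2-\int h^2.\tag{10}$$

*3) Case (i).* Let $Z_1,\dots,Z_d\in\mathbb R^m$ be the opinion vectors of the leaves. The center has the vector $Z_1+\sum_{j\ge2}c_j(Z_j-Z_1)$. Since $m\le d-1$, the differences span $\mathbb R^m$ almost surely. As $(c_2,\dots,c_d)$ has a density, so does the center conditionally on the leaves. Thus $\psi$ exists and does not depend on $n$.

Define $L_K$ and $h_K$ from $\psi_K=\min\{\psi,K\}$ in the way that $L$ and $h$ are obtained from $\psi$. Two independent placements share a position other than $(m,1)$ with probability $O(1/n)$. If they share only that position, the expected product of their two factors $\psi_K$ is $\int h_K^2$. The analogue of (10) is therefore $O(K^2/n)$, and

$$\mathbb E_{\mathbb Q}|L-h(Y_{m1})|\le2\int(\psi-\psi_K)+O(K/\sqrt n).$$

Letting $n\to\infty$ and then $K\to\infty$ proves (9).

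*4) Overlaps under rounding.* Given $c$, the posts of a star in one topic have a density $\varphi_c$ on $[0,1]^{d+1}$. The leaves are uniform, and the conditional density of the center is at most $M$. Thus

$$\varphi_c(y)\le M\,\mathbf 1\{|\langle b,y\rangle|\le2/M\},\qquad b=(1,-c).\tag{11}$$

The density $\psi$ is the $\mu$-average of the product of $\varphi_c$ over the $m$ rows. For $c,c'$ drawn independently from $\mu$, put

$$\kappa=\min_\sigma\|c-\sigma c'\|_\infty,\qquad W=\min\{M,1/\kappa\}\ge1,$$

where $\sigma$ ranges over coordinate permutations. Since $\Pr(\kappa\le t)=O(t^{d-1})$, integrating the tail gives, for each fixed $j\ge1$,

$$\mathbb EW^j=O\big(M^{\max\{0,\,j-d+1\}}\log(2M)\big).\tag{12}$$

*Lemma 3:* Let $\pi,\pi'$ be two injections into one row $y$ of independent uniform variables, and put $I=\mathbb E[\varphi_c(y_\pi)\varphi_{c'}(y_{\pi'})]$. If their images differ, then $I\le4d/\delta$. If their images coincide, then $I\le32W/\delta$.

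*Proof:* If the images differ, integrate first over a coordinate used only by $\pi'$. Its coefficient in (11) has absolute value at least $\delta/d$, so this integral is at most $4d/\delta$. The remaining factor integrates to one.

If the images coincide, order the coordinates according to $\pi$. The constraint for $c'$ then has a coefficient vector $b'$ that is a permutation of $(1,-c')$. Put $b''=b'-b'_0b$. Its zeroth entry vanishes, and $|\langle b'',y\rangle|\le4/M$ wherever both densities are positive. Integrating over $y_0$ first gives

$$I\le M^2\cdot\frac4M\cdot\min\Big\{1,\frac8{M\|b''\|_\infty}\Big\}=4\min\Big\{M,\frac8{\|b''\|_\infty}\Big\}.$$

If $b'_0=1$, then $\|b''\|_\infty\ge\kappa$. Otherwise $b'_0=-c'_j$ for some $j$, and $b'_t=1$ for some $t\ge1$, so $b''_t=1-c'_jc_t\ge\delta$. In both cases $\|b''\|_\infty\ge\delta\kappa$, which proves the bound. ∎

*5) Cases (ii) and (iii).* Expand $L^2$ using independent copies $(c,\pi)$ and $(c',\pi')$. Given $c,c'$, the expectation factors over rows.

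In a row $\ell<m$, disjoint images contribute $1$. The images intersect with probability $O(1/n)$ and coincide with probability $O(n^{-d-1})$.

In row $m$, images that meet only at position $1$ contribute $\int h_ch_{c'}\le2$, where $h_c$ is the role-$i$ marginal of $\varphi_c$. They meet elsewhere with probability $O(1/n)$ and coincide with probability $O(n^{-d})$.

Lemma 3 therefore yields

$$\mathbb E_{\mathbb Q}L^2\le\mathbb E_{c,c'}\Big[\Big(1+\frac Cn+\frac{CW}{n^{d+1}}\Big)^{m-1}\Big(\int h_ch_{c'}+\frac Cn+\frac{CW}{n^d}\Big)\Big],\tag{13}$$

where $C$ depends only on $d$ and $\delta$. Note that $\mathbb E_{c,c'}\int h_ch_{c'}=\int h^2$.

In case (ii), expanding (13) bounds (10) by a constant times

$$\frac1n+\sum_{j=1}^mn^{1-(d+1)j}\,\mathbb EW^j.$$

By (12), the terms with $j\le d-1$ tend to zero. For $d\le j\le m$, the $j$-th term is $O(n^{f(j)}\log n)$, where

$$f(j)=1-(d+1)j+a(j-d+1).$$

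This function is affine. We have $f(d-1)=2-d^2<0$, and $f(m)<0$ because $a<\alpha(d,m)$. All the terms therefore tend to zero.

In case (iii), $W\le M$ bounds the first factor in (13) by

$$\exp\big(Cm(n^{-1}+Mn^{-d-1})\big)=1+o(1).$$

By (12) with $j=1$, the second factor has expectation $\int h^2+o(1)$.

In both cases (10) tends to zero, which proves (9). ∎

### E. Proof of Proposition 1

(i) We use a sparse version of the convex-hull test of [3]. Declare $v$ regular if, for some $c\in\mathcal C_0$ and some $u$, we have $|r_\ell(c;v,u)|\le3\varepsilon$ in every topic. Every regular agent passes this test by (8). By (3)–(5), a stubborn agent passes with probability at most

$$Nn^d(15B\varepsilon/\delta)^m=O(n^d\varepsilon^{m-d+1})=o(1).$$

(ii) Use the construction of Appendix D, with names assigned to the agents uniformly at random. Now $\pi_1=\dots=\pi_m$, and we mark the whole first column instead of the position $(m,1)$. Its density $h$ equals $1$ for a leaf and is at most $(1-\delta')^{-m}$ for a center. The reduction in step 2, with columns reshuffled, then gives the bound $1-(1-\delta')^m+o(1)$ once (9) holds for this column.

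For $m<d$, step 3 applies unchanged. For $m\ge d$, two placements that share only the marked column contribute $\int h^2$. They share another column with probability $O(1/n)$, and have the same image with probability $O(n^{-d})$. Applying Lemma 3 in each row, and then (12), gives

$$\mathbb E_{\mathbb Q}L^2-\int h^2=O\big(n^{-1}+n^{-d}M^{m-d+1}\log(2M)\big)=o(1).$$

Letting $\delta'\downarrow\delta$ completes the proof. ∎
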